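# THE LEAST FAVORABLE KERNEL FOR THE EMPIRICAL DISTRIBUTION FUNCTION OF A *U*-STATISTIC

Claude

*Autonomous unpublished manuscript*

Generalized L-statistics are functionals of the empirical distribution function $H_n$ of a kernel evaluated on all $m$-tuples from an i.i.d. sample. We find the largest possible variance of $H_n(y)$, given its mean, for every order $m$ and every sample size $n\ge m$. It is attained when the kernel is the maximum or the minimum of its arguments. For symmetric kernels the same holds for every design with nonrandom nonnegative weights. These facts follow from a sharp bound on all of Hoeffding's conditional variances $\zeta_1,\dots,\zeta_m$ for symmetric kernels with values in $[0,1]$. The bound on $\zeta_1$ is due to Lebedev and is used in the proof.

*Key words and phrases.* Generalized L-statistics, U-quantiles, Hoeffding decomposition, least favorable kernel, hypergraph degrees.

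**1. Introduction.** Let $X_1,\dots,X_n$ be independent random elements with common law $F$, and let $h$ be a real measurable function of $m\le n$ arguments. Serfling (1984) treated U-statistics, L-statistics, trimmed U-statistics and Hodges–Lehmann estimators together, as functionals of

$$H_n(y)=\frac{(n-m)!}{n!}\sum 1\{h(X_{i_1},\dots,X_{i_m})\le y\}.$$

The sum is over $m$-tuples of distinct indices. Write $H_F(y)=EH_n(y)$. He pointed out that the theory of the ordinary empirical distribution function needs a counterpart for $H_n$.

The most basic fact of that theory is the distribution-free variance $p(1-p)/n$, where $p=H_F(y)$. For $m\ge2$ the variance depends on $h$ and $F$. Serfling's Lemma 3.4 uses instead the inequality of Hoeffding (1948),

$$\operatorname{Var}H_n(y)\le (m/n)\,p(1-p). \tag{1.1}$$

We show that the exact replacement for the right side is

$$V_{n,m}(p)=r^2\sum_{k=1}^m\frac{\binom mk\binom{n-m}{m-k}}{\binom nm}\,(r^{-k/m}-1),\qquad r=\max(p,1-p). \tag{1.2}$$

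At $p=\frac12$ the ratio of (1.2) to (1.1) tends to $m(2^{1/m}-1)$ as $n\to\infty$. It tends to $(2^\rho-1)/\rho$ if $m\to\infty$ and $m/n\to\rho>0$. Both limits can be as near $\log2$ as desired. Other refinements of Hoeffding's bound, in terms of the rank of the kernel, are given by Nikoo, Zhang and Leung (2026).

Formula (1.2) requires control of the covariance of two evaluations that share $k$ observations, for every $k$. In combinatorial terms, one must maximize the sum of squared degrees of the $k$-sets in a dense $m$-uniform hypergraph. The two extreme overlaps have been studied before.

* The case $k=1$ is the problem of Ahlswede and Katona (1978), who solved it for graphs. Gruslys, Letzter and Morrison (2021) disproved their exact conjecture for triples. Lebedev (2026) solved the problem for each fixed $m$ and many vertices. By grouping arguments, his result also covers $k$ dividing $m$.
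* The case $k=m-1$ is the Kleitman–West problem. For its asymptotics see Harper (1991) and Zeng (2026). We claim no priority for this case, and we do not use their results.

Our contribution is the solution for all $k$, and hence for finite samples. The proof splits the arguments into two halves. A count of four-cycles shows that a nearly extremal kernel nearly factors across the split (Section 3). Large overlaps then yield to induction on $m$ (Section 4). Small overlaps need a finer comparison with a product kernel (Section 5).

**2. Least favorable kernels: formulation and results.** Let $\varphi$ be a symmetric measurable function of $m$ arguments with values in $[0,1]$. Put

$$p=E\varphi(X_1,\dots,X_m),\qquad r=\max(p,1-p),\qquad \zeta_k=\operatorname{Var}E[\varphi\mid X_1,\dots,X_k].$$

THEOREM 2.1. *For all $0\le k\le m$,*

$$\zeta_k\le r^2(r^{-k/m}-1). \tag{2.1}$$

*Equality holds for all $k$ at once if $p\ge\frac12$ and $\varphi=\prod_i1_B(x_i)$ for a set $B$, or if $p\le\frac12$ and $1-\varphi$ has this form.*THEOREM 2.2. *Fix $n\ge m$ and $y$. Let $p=H_F(y)$ and $r=\max(p,1-p)$.*

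(i) *For every $h$ and $F$, $\operatorname{Var}H_n(y)\le V_{n,m}(p)$.*

(ii) *If $h$ is symmetric and $c_B\ge0$ are nonrandom weights on the $m$-subsets of $\{1,\dots,n\}$, then*

$$\operatorname{Var}\sum_Bc_B1\{h(X_B)\le y\}\le r^2\sum_{B,B'}c_Bc_{B'}\bigl(r^{-|B\cap B'|/m}-1\bigr).$$

*For $F$ on the real line, equality holds in both parts for $h=\max$ when $p\ge\frac12$, and for $h=\min$ when $p\le\frac12$.*

PROOF. Two evaluations of $\varphi$ sharing $k$ observations have covariance $\zeta_k$. Apply (2.1) to the symmetrization of $1\{h\le y\}$. □

The following finite-sample bounds need neither a density nor nondegeneracy. We do not claim that they are sharp.

COROLLARY 2.1. (i) *If $0<p-\varepsilon<p+\varepsilon<1$, each of the events $H_n^{-1}(p+\varepsilon)<H_F^{-1}(p)$ and $H_n^{-1}(p-\varepsilon)>H_F^{-1}(p)$ has probability at most $V_{n,m}(p)/(V_{n,m}(p)+\varepsilon^2)$.*

(ii) *Let $T(H)=\int_0^1H^{-1}(t)J(t)\,dt$, with $J$ bounded and $E|h|<\infty$. Then*

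$$\bigl\{E[T(H_n)-T(H_F)]^2\bigr\}^{1/2}\le\|J\|_\infty\int V_{n,m}(H_F(y))^{1/2}\,dy .$$

PROOF. Some convex combination of $1\{h<H_F^{-1}(p)\}$ and $1\{h\le H_F^{-1}(p)\}$ has mean $p$. Cantelli's inequality for its U-statistic gives (i). For (ii), use $|T(H_n)-T(H_F)|\le\|J\|_\infty\int|H_n-H_F|$ and Minkowski's inequality. □

**3. Reductions and a two-block inequality.** It suffices to prove Theorem 2.1 for $p=\frac12$. Replacing $\varphi$ by $1-\varphi$ if necessary, assume $p\ge\frac12$. Adjoin to the sample space a point of mass $1-(2p)^{-1/m}$, rescale $F$, and let $\varphi=0$ whenever an argument is the new point. The mean becomes $\frac12$, and $\zeta_k+p^2$ is multiplied by $(2p)^{k/m-2}$. So (2.1) for the new kernel gives (2.1) for the old one.

From now on $p=\frac12$ and $f=2\varphi$. Write

$$f_k=E[f\mid X_1,\dots,X_k],\qquad a_k=Ef_k^2,\qquad a_k^*=2^{k/m},\qquad D_k=a_k^*-a_k .$$

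We must show that $D_k\ge0$. This is clear for $k=0$ and $k=m$.

Let $f^{(j)}$ be the Hoeffding component of order $j$. Put $w_j=\|f^{(j)}\|^2$, $w=w_1$, $w_*=2^{1/m}-1$ and $d_j=w_*^j-w_j$. Then

$$a_k=\sum_{j\ge0}\binom kjw_j,\qquad D_k=\sum_{j\ge1}\binom kjd_j. \tag{3.1}$$

Let $L=\log2$ and $N=\lceil m/2\rceil$. Since $e^x-1\le x/(1-x/2)$ on $[0,1]$,

$$w_*\le L/(m-\tfrac12),\qquad (N-1)w_*\le L/2. \tag{3.2}$$

LEMMA 3.1 (Lebedev). *$w\le w_*$, that is, $d_1\ge0$.*

We need only the leading term of Lebedev's (2026) theorem. For fixed $m$, an $m$-uniform hypergraph on $M\to\infty$ vertices with $(\frac12+o(1))\binom Mm$ edges has

$$\sum_x d(x)^2\le\bigl(\tfrac14\,2^{1/m}+o(1)\bigr)M\tbinom{M-1}{m-1}^2 .$$

This is the value for a clique, or the complement of a clique, of that density. The lemma follows by sampling $M$ vertices from $F$ and keeping each $m$-set independently with probability $\varphi$.

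LEMMA 3.2. *Given $\varphi$ and $k$, there is a symmetric, coordinatewise nondecreasing kernel from $[0,1]^m$ to $[0,1]$ which, under the uniform law, has mean $\frac12$ and at least as large a value of $a_k$.*

PROOF. We use the shifting technique (see Frankl, 1987). Put $\Phi(B)=\varphi(X_B)$ for $m$-subsets $B$ of $\{1,\dots,M\}$. By the strong law for U-statistics, we may fix a realization along which, as $M\to\infty$, the average of $\Phi$ tends to $\frac12$ and the normalized form

$$\sum_{B,B'}\binom{|B\cap B'|}k\Phi(B)\Phi(B')$$

tends to $a_k/4$.

Fix $i<j$. For every $(m-1)$-set $C$ avoiding both, rearrange the values at $C\cup\{i\}$ and $C\cup\{j\}$ in increasing order. The form does not decrease, because its coefficient is nondecreasing in $|B\cap B'|$. After finitely many such steps $\Phi$ is monotone.

It then extends to a symmetric nondecreasing step function on $[0,1]^m$. The diagonal cells have measure $O(1/M)$. By Helly's selection theorem, a subsequence of these functions converges almost everywhere. □

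Split the arguments into blocks $I,I'$ of sizes $l,l'$, with $l+l'=m$ and $|l-l'|\le1$. Put

$$g=E[f\mid X_I]=1+\xi,\qquad v=E\xi^2,\qquad a=1+v=a_l,$$

and define $g',\xi',v',a'$ likewise. Further put

$$e=f-gg',\qquad q=E[\xi'e\mid X_I],\qquad S=E[f\xi\xi'],$$

$$\Delta=2-aa',\qquad \mathcal E=\Delta+2vv'-2S,\qquad v_0=\min(v,v').$$

Replacing $\varphi$ by $1-\varphi$ preserves every $a_k$ and changes the sign of $S$. So we may assume $S\ge0$. In the setting of Lemma 3.2 we also reflect $[0,1]$, to keep monotonicity. Direct expansion gives

$$\langle q,g\rangle=\tfrac12(\Delta-\mathcal E),\qquad E[gg'(1-\varphi)]=\tfrac14(\Delta+\mathcal E). \tag{3.3}$$

LEMMA 3.3. *Always $\Delta\ge0$. If $v_0>0$ and $\omega=\Delta/v_0$, there is a number $\gamma$ with the following properties.*

(i) *$\|e\|^2\le\mathcal E\le\omega+\gamma^2$.*

(ii) *After interchanging the blocks if necessary, $\|q\|^2\le v'(\omega/2+\gamma^2)$.*

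(iii) *$\gamma^2\le\omega^2/(vv')$. If $v_0\ge0.3$, $vv'\ge0.155$ and $\omega\le0.1$, then $\gamma^2\le1.05\,\omega^2$.*

PROOF. Regard $f$ and $R=f-1-\xi-\xi'$ as integral operators from $L^2(X_{I'})$ to $L^2(X_I)$. For two sections $\varphi_x,\varphi_{\tilde x}$ at independent values of $X_I$,

$$E[\varphi_x(1-\varphi_{\tilde x})]\;E[\varphi_{\tilde x}(1-\varphi_x)]\ge0,$$

where the expectations are over $X_{I'}$. Averaging over $x$ and $\tilde x$ gives

$$\|ff^*\|_{HS}^2\ge4E[gfg']-4=4(v+v'+S).$$

Separating the constants from their orthogonal complements, we also have

$$\|ff^*\|_{HS}^2=a'^2+2(v+2S+\|R\xi'\|^2)+v^2+2\|R^*\xi\|^2+\|RR^*\|_{HS}^2 .$$

Let $\sigma=1-v-v'=\Delta+vv'$. Since $\operatorname{Var}f\le1$, we have $\|RR^*\|_{HS}\le\|R\|_{HS}^2\le\sigma$. The last two displays therefore yield

$$\Delta\ge(\sigma v'-\|R\xi'\|^2)+(\sigma v-\|R^*\xi\|^2)\ge0. \tag{3.4}$$

Put $\tau=S/\sqrt{vv'}$, $\gamma=\tau-\sqrt{vv'}$ and $\omega_1=\sigma-\tau^2$. Decompose $R$ along $\xi$, $\xi'$ and their orthogonal complements. This gives

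$$\|R\xi'\|^2=v'(\tau^2+x),\qquad \|R^*\xi\|^2=v(\tau^2+x'),$$

with $x,x'\ge0$ and $x+x'\le\omega_1$. By (3.4), $\Delta\ge v_0(2\omega_1-x-x')\ge v_0\omega_1$, so $\omega_1\le\omega$.

Now $e=R-\xi\xi'$. Hence $\|e\|^2\le\mathcal E=\omega_1+\gamma^2$ and $\|q\|^2=v'(x+\gamma^2)$. This proves (i) and (ii).

Finally, since $v_0\le\frac12$,

$$|\gamma|\,(\tau+\sqrt{vv'})=|\Delta-\omega_1|\le(1-v_0)\omega .$$

This gives the first bound in (iii). Under the extra conditions $\tau^2\ge0.155-0.07$, and $0.49/(\sqrt{0.085}+\sqrt{0.155})^2<1.05$. □

In particular $D_l\ge0$ for at least one of the two blocks. This settles $k=m/2$.

The next lemma says that if $f$ nearly factors into two blocks, then $g$ nearly factors into single variables.

LEMMA 3.4. *Let $\Pi=\prod_{i\in I}f_1(X_i)$ and $U=g-\Pi$. Then $(2-L/2)\|U\|^2\le\|e\|^2$.*

PROOF. Let $Y=f_1-1$. The components of $U$ are $U^{(j)}=f^{(j)}-Y^{\otimes j}$, and they vanish for $j\le1$. Consider the component of $e$ on $j-1$ variables of one block and one variable of the other. It equals

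$$e_j=f^{(j)}-f^{(j-1)}\otimes Y=U^{(j)}-U^{(j-1)}\otimes Y .$$

For $2\le j\le l$, each of the two types of such sets has at least $j\binom lj$ members. The types are distinct for $j\ge3$.

Put $U_j=\binom lj\|U^{(j)}\|^2$ and $E_j=j\binom lj\|e_j\|^2$. Then $E_2+2\sum_{j\ge3}E_j\le\|e\|^2$ and $2U_2=E_2$. For $j\ge3$ we have $\|U^{(j)}\|^2\le3\|e_j\|^2+\frac32w\|U^{(j-1)}\|^2$, so

$$2U_j\le\tfrac23jU_j\le2E_j+(l-j+1)w\,U_{j-1}.$$

Sum over $j$, and use Lemma 3.1 and (3.2). □

We now prove Theorem 2.1 by induction on $m$. Decimal constants below are rounded in the safe direction.

**4. Large overlaps.** Suppose that $m/2<k<m$ and $D_k<0$, and that the theorem holds for all smaller orders.

*Step 1: the kernel nearly factors.* By (3.1), the sequence $m(a_i-1)/i$ is convex in $i$. At $i=m$ it is at most $1$. At $i=k$ it exceeds the convex function $(2^\rho-1)/\rho$ at $\rho=k/m$, and hence exceeds the tangent to that function at $\rho=1$. Since $l,l'\le k$, both blocks satisfy

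$$v\ge\rho\,\{1-(2L-1)(1-\rho)\},\qquad \rho=l/m. \tag{4.1}$$

For $m\ge4$ we have $0.4\le\rho\le0.6$, and (4.1) gives

$$v_0\ge0.3072,\qquad vv'\ge0.155,\qquad \Delta\le0.0304,\qquad \omega\le0.099 .$$

Put $\pi=E[gg'(1-\varphi)]$. By (3.3) and Lemma 3.3,

$$\pi\le\tfrac14(\Delta+1.104\,\omega)<0.035. \tag{4.2}$$

*Step 2: use of the induction hypothesis.* Put $i=m-k$, $s=i/l'\in(0,1]$ and $x_0=2^{-l'/m}$. Let $\Psi(x)=\bar x(1-\bar x^s)$, where $\bar x=\max(x,1-x)$. Given $X_I$, the kernel $\varphi$ has order $l'$ and mean $g/2$. Applying (2.1) to it, with overlap $k-l$, gives

$$\tfrac12-\tfrac14a_k\ge E\Psi(g/2). \tag{4.3}$$

For $0<x\le1$ we claim that

$$\Psi(x)/x\ge1-x_0^s+sx_0^s(1-x/x_0)-(1-s)(1-x_0^s)(1-2x)_+. \tag{4.4}$$

On $[\frac12,1]$ this says that the convex function $1-x^s$ lies above a tangent. On $(0,\frac12]$ the left side is concave, by the binomial series, and the right side is affine. Both tend to $s$ at $0$. This proves (4.4).

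Insert (4.4) in (4.3). The assumption $D_k<0$ then gives

$$1-a/a_l^*<(l'-i)\,\frac{2^{i/m}-1}{i}\;b,\qquad b=E[g(1-g)_+]. \tag{4.5}$$

The coefficient of $b$ is at most $(l'-1)w_*$. Indeed, $(2^{i/m}-1)/i\le w_*(1+w_*)^{i-1}$ and $(l'-i)(1+w_*)^{i-1}\le l'-1$. The same argument applies to the other block, with $b'=E[g'(1-g')_+]$. Since $a_l^*a_{l'}^*=2$, we obtain

$$\Delta/2<\kappa(b+b'),\qquad \kappa=(N-1)w_*. \tag{4.6}$$

*Step 3: for $m\ge4$ we have $0.71(b+b')\le\pi$.* Define $\eta(x)=\frac12-(0.21^2+x/4)^{1/2}$. On the event $g=1-t<1$, two applications of the Cauchy–Schwarz inequality give

$$E[g'(1-\varphi)\mid X_I]\ge\tfrac12(1+t)-\tfrac12\sqrt{v'(1-t^2)}\ge0.71t+\eta(v').$$

Since $aa'\le2$, one of $v,v'$ is at most $0.4143$ and the other is at most $0.53$. So $\eta(v)$ and $\eta(v')$ are positive, and $4\eta(v)\eta(v')>0.036>\pi$.

Under the product probability measure with density $gg'$, let $\beta$ and $\beta'$ be the probabilities of $\{g<1\}$ and $\{g'<1\}$. Put $W=\eta(v')\beta$ and $W'=\eta(v)\beta'$. Integrating over these two events and over their union gives

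$$0.71b+W\le\pi,\qquad 0.71b'+W'\le\pi,$$

$$0.71(b+b')+W+W'\le\pi+\beta\beta'.$$

Suppose $0.71(b+b')>\pi$. The first two inequalities give $W+W'<\pi$. Hence

$$\beta\beta'\le\frac{(W+W')^2}{4\eta(v)\eta(v')}\le W+W',$$

which contradicts the third.

*Conclusion.* For $m\ge4$, (3.2) and (4.1) give $\kappa\le0.3466$ and $\kappa\le0.968v_0$. (For odd $m$ use $mw_*\le0.7435$. For even $m$ use $v_0\ge0.403$.) By (4.2), $\kappa\pi\le0.354\Delta$. Step 3 then gives $\kappa(b+b')\le\Delta/2$, contradicting (4.6).

There remains $m=3$, $k=2$. The coefficient in (4.5) vanishes for the block of size two. So $\Delta/2<w_*b$, with $b$ taken for the block of size one. Also $b\le\pi$, because $E[g'(1-\varphi)\mid X_I]\ge1-g$.

Here $v\ge0.2474$ by (4.1), and $v'>0.5874$ by assumption. Thus $\Delta\le0.0199$ and $\omega\le4.05\Delta$. The first bound of Lemma 3.3(iii) gives $\mathcal E\le6.32\Delta$. Hence $w_*\pi\le0.48\Delta$, again a contradiction.

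**5. Small overlaps.** The remaining case is $m\ge5$ and $2\le k\le m/2$. Suppose that $D_k<0$. By Lemma 3.2 we may take $\varphi$ nondecreasing on $[0,1]^m$. We keep $S\ge0$.

Steps 1 and 2 bound the deficits $D_l,D_{l'}$ by the distance of $f_1$ from its extremal two-point form. Step 3 bounds that distance by the deficits. The two estimates will prove incompatible.

*Step 1: interpolation.* Put

$$c_j=\max(1,\,j/2-1),\qquad \lambda=\sum_{j\ge3}\frac{c_j}j\binom{N-1}{j-1}(d_j)_+,\qquad \delta=\frac m2\Bigl(\lambda-\frac{d_1}2\Bigr).$$

We claim that $\delta>0$ and that

$$D_l<2l\delta/m\quad\text{for both blocks}. \tag{5.1}$$

Take a block with $D_l\ge0$; one exists by Lemma 3.3. Then $l>k$. Eliminating $d_2$ from (3.1) gives

$$D_l-\frac{\binom l2}{\binom k2}D_k=-l\,d_1\frac{l-k}{k-1}+\sum_{j\ge3}\binom lj\Bigl\{1-\frac{\binom{k-2}{j-2}}{\binom{l-2}{j-2}}\Bigr\}d_j .$$

Let $\vartheta=(l-k)/(l-2)$. The term in braces lies between $0$ and $\min(1,(j-2)\vartheta)$, and $(l-k)/(k-1)\ge\vartheta$. Use $D_k<0$ and $d_1\ge0$, and divide by $l\min(1,2\vartheta)$. The result is $D_l/l+d_1/2<\lambda$. So $\delta>0$, and (5.1) holds for this block. For a block with $D_l<0$ it is then trivial.

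Let $b_j=(L/2)^{j-1}/(j-1)!$. By (3.2), $\binom{N-1}{j-1}w_*^{j-1}\le(1-3/m)b_j$ for $j\ge3$. Summing over $j\ge3$,

$$\sum c_jb_j/j<0.022,\qquad \sum c_jb_j<0.068,\qquad \sum c_jb_j2^{j-1}/j<0.098. \tag{5.2}$$

Put $A=2^{\lfloor m/2\rfloor/m}$. Then $1.3195\le A\le\sqrt2$. The function $4^\rho-2^\rho$ is convex, and its tangent at $\rho=\frac12$ gives

$$A(A-1)\ge(2-\sqrt2)(1-1.53/m). \tag{5.3}$$

Define

$$\theta=\frac\delta{A(A-1)},\qquad \theta_0=\frac{m(\lambda-0.068d_1)}{2A(A-1)}=\theta+\frac{0.216\,m\,d_1}{A(A-1)} .$$

Since $d_j\le w_*^j$, it follows from (3.2), (5.2) and (5.3) that

$$0<\theta\le\theta_0\le0.01302. \tag{5.4}$$

By (5.1) and (5.4), $v\ge0.9815(a_l^*-1)$ for both blocks. Also $\Delta\le2\sqrt2\,\delta$, because $\rho2^{1-\rho}+(1-\rho)2^\rho\le\sqrt2$. Consequently

$$v_0\ge0.3135,\qquad vv'\ge0.158,\qquad \omega\le2.882A\theta<0.0531 .$$

Lemma 3.3(iii) gives $\gamma^2\le0.0558\,\omega$, and $aa'\le2$ gives $v'/a'^2\le0.2255$. Label the blocks as in Lemma 3.3(ii). Lemmas 3.3 and 3.4 now give $\mathcal E\le3.043A\theta$ and

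$$\frac{\mathcal E}{2a'}\le1.159A\theta,\qquad \frac{\|q\|^2}{a'^2}\le0.362A\theta,\qquad \|U\|^2\le1.841A\theta. \tag{5.5}$$

Finally, from (5.1), $a'\ge0.99a_{l'}^*$ and $x2^{-x}\le0.531$, we get

$$1/a'\le a_l^*/2+0.223A\theta. \tag{5.6}$$

*Step 2: lower bounds for the higher components.* Put $u=1/(1+w)$ and $z=uf_1$. Then $u\ge0.87$ and $Ez=Ez^2=u$. For the extremal product kernel, $z$ takes only the values $0$ and $1$. Define

$$\chi=(1-2z)_+,\qquad \phi=(2z-1)_+,\qquad \bar\chi=E\chi,$$

$$\mu=E[z\chi],\qquad \nu=E(\phi-z)^2 .$$

Expansion gives

$$1-\bar\chi=u+\nu,\qquad E(\phi-z)=-\nu,\qquad E[z(\phi-z)]=\mu,\qquad E\chi^2=\bar\chi-2\mu .$$

We claim that, for $3\le j\le N$,

$$d_j\le jw_*^{j-1}(d_1+\nu/u^2)+2^{j-1}w_*^{j-1}\mu/u^2. \tag{5.7}$$

Let $\hat w=\bar\chi/(1-\bar\chi)$, so that $w-\nu/u^2\le\hat w\le w$. If $\bar\chi=0$, (5.7) follows from $d_j\le w_*^j$.

Otherwise put $\alpha_i=E[f\prod_{s\le i}\chi(X_s)]/\bar\chi^{\,i}$ and $\alpha=\alpha_1=\mu/(u\bar\chi)$. Now $f$ is nondecreasing and $\chi$ is nonincreasing. So Chebyshev's association inequality gives $\alpha_1\ge\alpha_2\ge\dots\ge0$.

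Take the centered function $\psi=(\bar\chi-\chi)/(1-\bar\chi)$. Since $2u\ge1$, it satisfies $E\psi^2\le\hat w(1-\alpha)$. Summation by parts gives the Bonferroni-type bound

$$E\Bigl[f\prod_{s\le j}\psi(X_s)\Bigr]=\hat w^j\sum_{i=0}^j(-1)^i\binom ji\alpha_i\ge\hat w^j(1-\kappa_j\alpha),$$

where $\kappa_j=1+\max_{i\text{ odd}}\binom{j-1}i$. Here $\kappa_3=3$, and $\kappa_j\le2^{j-2}$ for $j\ge4$. Therefore

$$w_j\ge2\langle f^{(j)},\psi^{\otimes j}\rangle-\|\psi\|^{2j}\ge\hat w^j\{2-2\kappa_j\alpha-(1-\alpha)^j\}.$$

It follows that $w_j\ge\hat w^j(1-2^{j-1}\alpha)$. For $j=3$ this uses $(1-\alpha)^3\le1-2\alpha$ when $\alpha\le\frac14$; for larger $\alpha$ the bound is trivial. Since $\hat w\alpha\le\mu/u^2$, (5.7) follows.

By (5.2) and (5.7),

$$\theta_0\le\frac{m-3}{2A(A-1)}\cdot\frac{0.068\,\nu+0.098\,\mu}{u^2}. \tag{5.8}$$

*Step 3: a product test function.* For $0\le\epsilon\le1$ put

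$$\tilde\phi=\frac{z+\epsilon(\phi-z)}{u+\epsilon\mu}\ge0,\qquad t=\frac{l\epsilon(\mu+\nu)}{u+\epsilon\mu},\qquad t_1=\frac{l\epsilon\nu}{u+\epsilon\mu}\le t .$$

We claim that, whenever $t\le0.11$,

$$t\le5.14\,\theta_0+t_1(0.198+0.82t)+0.81t^2. \tag{5.9}$$

Let $G=\prod_{i\in I}\tilde\phi(X_i)$, $\Gamma=G-\Pi$ and $c=\|\Pi\|^2=u^{-l}\le a_l^*$. The function $\psi_1=\tilde\phi-f_1$ is orthogonal to $f_1$ and has mean $-t/l$. It is the projection of $\epsilon(\phi-z)/(u+\epsilon\mu)$ onto the orthogonal complement of $f_1$. Hence $t_2:=lu\,E\psi_1^2\le t_1$. We obtain

$$EG=(1-t/l)^l\le e^{-t},\qquad \langle\Gamma,\Pi\rangle=0,$$

$$\|\Gamma\|^2=c\{(1+t_2/l)^l-1\}\le c\,t_2(1+0.52t). \tag{5.10}$$

Let $\Gamma_2$ be the part of $\Gamma$ of Hoeffding order at least two. To bound it, put $\Sigma=\sum_{i\in I}\psi_1(X_i)$ and $\varrho=(1-t/l)^{l-1}$, so that $\varrho\in[1-t,1]$. Then $\langle\Gamma,\Sigma\rangle=\varrho t_2/u$ and $\|\Sigma\|^2\le t_2/u+t^2$. Thus

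$$\|\Gamma-\Gamma_2\|^2\ge2\varrho\langle\Gamma,\Sigma\rangle-\varrho^2\|\Sigma\|^2\ge(1-2t)t_2/u-t^2 .$$

Since $1/u\ge c/\sqrt2$ and $a_l^*\ge1.3195$,

$$\|\Gamma_2\|^2\le a_l^*\{t_1(0.293+1.935t)+0.758t^2\}. \tag{5.11}$$

Now we use the bound $f\le2$. It gives

$$0\le E[Gg'(2-f)]=2EG-a'\langle g,G\rangle-\langle q,G\rangle .$$

Put $Q=\frac12\|U\|^2-\langle U,\Gamma\rangle$. Then

$$\langle g,G\rangle=\tfrac12(a+c)-Q,\qquad \|\Gamma-U\|^2=\|\Gamma\|^2+2Q .$$

Also, by (3.3), $\langle q,G\rangle=\frac12(\Delta-\mathcal E)+\langle q,\Gamma-U\rangle$. Using $a=(2-\Delta)/a'$, we find

$$\frac c2-\frac{2e^{-t}-1}{a'}\le\frac{\mathcal E}{2a'}+Q+\frac{\|q\|}{a'}\|\Gamma-U\|. \tag{5.12}$$

The last term is at most $\|q\|^2/(0.32a'^2)+0.08(\|\Gamma\|^2+2Q)$. Since $U$ has no components of order below two,

$$1.16\,Q\le0.58\|U\|^2+1.16\|U\|\,\|\Gamma_2\|\le1.421\|U\|^2+0.4\|\Gamma_2\|^2 .$$

Inserting (5.5) and (5.6) in (5.12) therefore gives

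$$a_l^*(1-e^{-t})\le\tfrac12(a_l^*-c)+5.14A\theta+0.08\|\Gamma\|^2+0.4\|\Gamma_2\|^2 .$$

Here $A\le a_l^*$, and $\frac12(a_l^*-c)\le\frac12l\,d_1a_l^*\le5.14(\theta_0-\theta)a_l^*$. Divide by $a_l^*$, and use (5.10), (5.11) and $1-e^{-t}\ge t-t^2/2$. This proves (5.9).

*Conclusion.* Suppose first that $t\ge0.11$ at $\epsilon=1$. By continuity, choose $\epsilon$ with $t=0.11$. Then (5.9) and $t_1\le t$ give $5.14\,\theta_0\ge0.068$. But (5.4) gives $5.14\,\theta_0<0.067$.

So $t<0.11$ at $\epsilon=1$, and we take $\epsilon=1$. Since $l\ge(m-1)/2$ and $w\le0.7435/m$,

$$\frac{u+\mu}{u^2}\le\frac{1+w}{1-t/l}\le1+\frac{1.08}m .$$

Moreover $(m-3)(m+1.08)\le1.025(m-1)(m-1.53)$ for all $m$, because the difference is a quadratic with negative discriminant. Hence (5.3) and (5.8) give

$$\theta_0\le0.119\,t_1+0.1715\,(t-t_1). \tag{5.13}$$

Substituting in (5.9) and using $t<0.11$,

$$t\le0.9\,t_1+0.882\,(t-t_1)+0.0891\,t\le0.99\,t .$$

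Thus $t=0$, and (5.13) gives $\theta_0\le0$. This contradicts (5.4), so (2.1) is proved. The equality cases follow by direct computation. □

**6. Complements.**

(i) *Sliding blocks.* Theorem 2.2(ii) applies to the $n-m+1$ windows of consecutive observations. As $m\to\infty$ and $n/m\to\infty$, the worst-case variance of the sliding-block empirical distribution function is asymptotic to

$$\frac mn\,2r^2\Bigl\{\frac{1/r-1}{\log(1/r)}-1\Bigr\}.$$

At $p=\frac12$ this is about $0.885$ times the variance for disjoint blocks. Block maxima attain it when $p\ge\frac12$.

(ii) *Stability of decisions.* Let a symmetric yes-or-no decision based on $m$ i.i.d. observations be affirmative with probability $p$. Replace $j$ of the observations by independent copies. By (2.1) with $k=m-j$, the decision changes with probability at least $2r(1-r^{j/m})$. This bound is attained.

(iii) *Hypergraphs.* Let an $m$-uniform hypergraph on $M$ vertices have $pM^m/m!$ edges, and let $d(K)$ be the number of edges containing $K$. Apply Theorem 2.1 to the edge indicator under the uniform law. For every $k$ this gives

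$$\sum_{|K|=k}d(K)^2\le\frac{M^{2m-k}}{k!\,((m-k)!)^2}\bigl(p^2+r^{2-k/m}-r^2\bigr).$$

For fixed $m$ and $p$, a clique or the complement of a clique attains this bound asymptotically, for all $k$ at once.

(iv) *Limitations.* Our sharp results concern second moments at a single level $y$. They do not identify the least favorable kernel for tail probabilities of $H_n(y)$, or for the law of $\sup_y|H_n(y)-H_F(y)|$.
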